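# Technical Note: Choice-Width Separates Tractable from $\Sigma_2^P$ / $\Pi_2^P$-hard Argumentation at Fixed Distance, up to Refinement and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some classes of abstract argumentation frameworks stay tractable when a few arguments are added, while others become hard for the second level of the polynomial hierarchy. We locate this boundary for all classes, up to two graph operations. The first refines arguments into bounded gadgets without creating new cycles or new even cycles. The second collapses connected parts fed by even cycles into mutual attacks. The boundary is given by a parameter we call *choice-width*, which strictly generalises treewidth, backdoor-treewidth and the distances to acyclic and noeven frameworks. Reasoning under complete, stable, preferred and semi-stable semantics is fixed-parameter tractable in choice-width, with no decomposition or backdoor supplied. For every class of unbounded choice-width, skeptical preferred acceptance and both semi-stable acceptance problems have their full complexity at distance one from the frameworks obtained by the two operations.

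## 1 Overview

Reasoning under the admissibility-based semantics remains tractable at any fixed distance from acyclic or noeven argumentation frameworks (AFs) [11]. In contrast, Dvořák [9] showed that skeptical preferred and semi-stable reasoning are hard for the second level of the polynomial hierarchy at distance 1 from bipartite AFs and at distance 2 from symmetric AFs. We ask what decides between these two behaviours for an arbitrary class.

The known positive results cover bounded treewidth [6, 12], bounded clique-width [13], small backdoors to acyclic or noeven AFs ([11], with [16] for finding the latter), and bounded backdoor-treewidth [10]. We introduce *choice-width*. It uses tree decompositions with bags of any size. A bag is charged the number of arguments one has to delete so that no even cycle can reach it. Our results are as follows.

1. Every AF has either small choice-width or a large *web*. A web consists of many pairwise intersecting connected sets of bounded congestion, each fed by even cycles. A fixed-parameter algorithm finds a decomposition or a web (Theorem 1).
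2. Acceptance under complete, stable, preferred and semi-stable semantics is fixed-parameter tractable in choice-width (Theorem 2). For these semantics this covers all the parameters above except clique-width. It also covers classes on which all of them are unbounded.
3. Let $\mathcal G$ be any class, and let $\mathcal G\langle b\rangle$ arise from it by refinements with gadgets of size $b$ and a collapse (Definition 5). Then the dichotomy of Table 1 holds, with no complexity assumption (Theorem 4). Among parameters that are robust under these operations, choice-width is therefore the most general one giving tractability at fixed distance, unless P = NP (Theorem 5).
4. Under the Exponential Time Hypothesis (ETH), the same boundary appears without collapses. It is the limit of algorithms that are single-exponential in the gadget size (Theorem 6).

| | $\mathcal G$ has bounded choice-width: distance $d$ to $\mathcal G\langle b\rangle$ | $\mathcal G$ has unbounded choice-width: distance $\le 1$ to $\mathcal G\langle 700\rangle$ |
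|---|---|---|
| $Cred_{prf}$, $Cred_{stb}$ | fpt in $b+d$ | NP-complete |
| $Skept_{prf}$ | fpt in $b+d$ | $\Pi_2^P$-complete |
| $Cred_{sem}$ | fpt in $b+d$ | $\Sigma_2^P$-complete |
| $Skept_{sem}$ | fpt in $b+d$ | $\Pi_2^P$-complete |

Table 1: The dichotomy for an arbitrary class $\mathcal G$.

The lower bounds concern $\mathcal G\langle b\rangle$ rather than $\mathcal G$, and some such enlargement is necessary. Complete symmetric AFs have unbounded choice-width, yet an $n$-argument AF at distance $d$ from them has at most $2^d(n+1)$ conflict-free sets. Stage semantics is excluded because it is already hard on noeven AFs [9], which have choice-width 0.

Discounting variables that are determined by others is an established idea for functional dependencies in databases (Adler [1]) and Bayesian networks (Darwiche [4]). An AF, however, has no given set of free variables. Its freedom lies in even cycles, which may overlap so much that few are disjoint although many deletions are needed to destroy them. We handle this with the packing theorem of Gorsky, Kawarabayashi, Kreutzer and Wiederrecht [16]. Theorems 5 and 6 are in the spirit of Ganian et al. [15] and Marx [20], respectively.

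The note has two further sections:

- Section 2 fixes notation, states the results we use, and defines choice-width and the two operations.
- Section 3 gives the algorithms and the structure theorem, followed by the reductions and the dichotomy.

## 2 Preliminaries

We use Dung's frameworks [5], with the semantics in their equivalent labelling form [3].

**Definition 1.** An *AF* is a finite digraph $F=(A,R)$ of *arguments* and *attacks*. A labelling $L:A\to\{0,\frac12,1\}$ is *legal at* $a$ if
$$L(a)=1-\max\{L(b)\mid (b,a)\in R\},\qquad\text{where }\max\emptyset=0. \tag{1}$$
Its *extension* is $L^{-1}(1)$ and its *range* is $L^{-1}(\{0,1\})$. It is *complete* ($com$) if it is legal everywhere. A complete labelling is

- *stable* ($stb$) if its range is $A$;
- *preferred* ($prf$) if its extension is $\subseteq$-maximal among complete labellings;
- *semi-stable* ($sem$) if its range is $\subseteq$-maximal among complete labellings.

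Write $L\sqsubseteq L'$ if $L'$ agrees with $L$ on the range of $L$. The right-hand side of (1) is *monotone*: if it equals 0 or 1 under $L$, it has the same value under every $L'\sqsupseteq L$.

The problems $Cred_\sigma$ and $Skept_\sigma$ ask whether a given argument has label 1 in some, respectively every, $\sigma$-labelling. On arbitrary AFs, the problems of Table 1 belong to the classes in its last column [8, 14]. So for completeness we only need to prove hardness.

Cycles are directed and simple. Connectivity, neighbourhoods $N(X)\subseteq A\setminus X$ and tree decompositions refer to the underlying undirected graph. A list of sets has *congestion* $c$ if no argument lies in more than $c$ of its members. ACY and NOEVEN are the classes of AFs with no cycle and with no even cycle.

**Definition 2.** A *$\mathcal G$-backdoor* of $F$ is a set $S$ with $F-S\in\mathcal G$. The *distance* $\mathrm{dist}_{\mathcal G}(F)$ is the least size of one. The *torso* of $S$ is the graph on $S$ in which two arguments are adjacent if an undirected path with no inner vertex in $S$ joins them. The *$\mathcal G$-backdoor-treewidth* is the least treewidth of the torso of a $\mathcal G$-backdoor.

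Besides Menger's and Turán's theorems we use the following two results.

**Fact 1** ([16, Theorem 1.1]). *There are computable functions $f,g$ and an algorithm with the following property. Given an $n$-vertex digraph and an integer $j$, it finds in time $g(j)n^{O(1)}$ either $j$ even cycles with congestion 4, or at most $f(j)$ vertices that meet every even cycle.*

**Fact 2** ([19, 23]). *There are positive integers $\delta(k)=O(k\sqrt{\log k})$, $k\ge2$, such that every $n$-vertex graph without a $K_k$ minor has at most $\delta(k)n$ edges.*

We take $f$, $g$ and $\delta$ to be computable and nondecreasing. Next we define the parameter and its obstruction.

**Definition 3.** A nonempty set $X\subseteq A$ is *rooted* if $F[X]$ is connected and each of its arguments is reachable in $F[X]$ from an even cycle of $F[X]$. A *web of order $k$* is a list of $k$ pairwise intersecting rooted sets with congestion 20.

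**Definition 4.** A set $S\subseteq A$ is a *guard* of $B\subseteq A$ if it meets every rooted set that meets $B$. Equivalently, in $F-S$ no argument of $B$ is reachable from an even cycle. A *guarded decomposition of width $w$* is a tree decomposition of $F$ together with a guard of size at most $w$ for each bag. The *choice-width* $\mathrm{chw}(F)$ is the least such $w$.

A guard need not lie inside its bag. Finally we define the two operations.

**Definition 5.** An AF $F'=(A',R')$ is a *$b$-refinement* of $F$ if there is a map $h:A'\to A$ such that

- every *gadget* $h^{-1}(v)$ has at most $b$ arguments;
- each $(a,a')\in R'$ satisfies $h(a)=h(a')$ or $(h(a),h(a'))\in R$;
- for each cycle $C$ of $F'$, the AF $F[h(C)]$ contains a cycle, and an even one if $C$ is even.

A *collapse* of $F$ replaces each of some pairwise disjoint rooted sets $X_i$ by two new arguments $x_i,\bar x_i$. These attack each other and have no other attackers. Each of them may attack any of the remaining arguments that $X_i$ attacked.

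For a class $\mathcal G$, let $\mathcal G[b]$ consist of the $b$-refinements of its members. Let $\mathcal G\langle b\rangle$ consist of the $b$-refinements of collapses of members of $\mathcal G[b]$.

Thus $\mathcal G\subseteq\mathcal G[b]\subseteq\mathcal G\langle b\rangle$. Both ACY and NOEVEN are closed under the two operations.

## 3 Technical Results

We begin with the elementary properties of choice-width.

**Lemma 1.** *For every AF $F$ the following hold.*

1. *$\mathrm{chw}(F)\le\mathrm{chw}(F-D)+|D|$ for all $D\subseteq A$. In particular, $\mathrm{chw}(F)\le\mathrm{dist}_{NOEVEN}(F)\le\mathrm{dist}_{ACY}(F)$.*
2. *$\mathrm{chw}(F)$ exceeds the NOEVEN-backdoor-treewidth by at most 1. Hence the same holds for the ACY-backdoor-treewidth and the treewidth.*
3. *A $b$-refinement of $F$ has choice-width at most $b\cdot\mathrm{chw}(F)$. A collapse of $F$ has choice-width at most $2\,\mathrm{chw}(F)$.*
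4. *If $F$ has a web of order $k$, then $\mathrm{chw}(F)\ge k/20$.*

*Proof.*

1. Add $D$ to all bags and guards. In a noeven AF the empty set guards everything.

2. Take a tree decomposition of the torso of a backdoor $S$, and let each bag guard itself. For each connected component $C$ of $F-S$, the set $N(C)$ is a clique of the torso and so lies in some bag. Attach to that bag the new bag $C\cup N(C)$, with guard $N(C)$.

3. For a refinement, take the preimages of all bags and guards under $h$. This works because the image of a rooted set is rooted.

   For a collapse, replace each member of $X_i$ by both $x_i$ and $\bar x_i$ in all bags and guards. As $X_i$ is connected, the result is a tree decomposition. A rooted set of the collapse becomes a rooted set of $F$ when its new arguments are replaced by their sets $X_i$. So if it meets a new bag, it meets the new guard.

4. The nodes whose bags meet a given member of the web form a subtree. These subtrees intersect pairwise, so they share a node. The guard of that node meets all $k$ members. □

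The inequalities in 1 and 2 cannot be reversed. Direct an $n\times n$ grid rightwards and downwards. Add a mutual attack between $x$ and $\bar x$, and let $x$ attack the top left corner. Let each grid argument $v$ attack the argument $u_v$ of a private mutual attack between $u_v$ and $\bar u_v$. One bag holds the grid and $x,\bar x$, with guard $\{x\}$. The other bags are $\{v,u_v,\bar u_v\}$, with guard $\{x,u_v\}$. So the choice-width is at most 2.

On the other hand, given a NOEVEN-backdoor $S$, represent each $v$ by the first of $v,u_v,\bar u_v$ that lies in $S$. The representatives span an $n\times n$ grid in the torso. Thus the backdoor-treewidth is unbounded. So is the clique-width, because of the induced grid.

The next lemma is a relative version of the fact that noeven AFs have only one complete extension [7, 11].

**Lemma 2.** *Let $S\subseteq A$, and let $U$ be the set of arguments of $F-S$ that are not reachable from an even cycle in $F-S$. Every labelling of $S$ extends in exactly one way to a labelling of $S\cup U$ that is legal on $U$. This labelling can be computed in polynomial time.*

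*Proof.* All attackers of $U$ lie in $S\cup U$. Start with $\frac12$ on $U$ and iterate (1) on $U$. By monotonicity, at most $|U|$ rounds produce a solution $L_0$ with $L_0\sqsubseteq L$ for every solution $L$.

Suppose that $\Delta=\{a\mid L(a)\ne L_0(a)\}\subseteq U$ is nonempty. Each $a\in\Delta$ has $L_0(a)=\frac12$. If $L(a)=1$, then all attackers of $a$ have $L$-label 0, and one of them has $L_0$-label $\frac12$. If $L(a)=0$, then some attacker has $L$-label 1, and its $L_0$-label is not 1. In both cases $a$ has an attacker in $\Delta$ with the opposite $L$-label. Following such attackers yields an even cycle in $F[U]$, a contradiction. □

**Proposition 1.** *Let an AF be given with a guarded decomposition of width $w$, and let $n$ be the input size. Then $Cred_{prf}$ and both acceptance problems for $com$ and $stb$ can be solved in time $2^{O(w)}n^{O(1)}$. Both acceptance problems for $prf$ and $sem$ can be solved in time $2^{2^{O(w)}}n^{O(1)}$.*

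*Proof.* We use the usual dynamic programming scheme (cf. [12]) and show that its tables are small although the bags are large. Root the tree and make it binary by duplicating nodes. Write $B_t$ and $S_t$ for the bag and guard of node $t$. Assign each attack to one node whose bag contains both ends.

An *entry* at $t$ is a pair of maps $\lambda,\mu:B_t\to\{0,\frac12,1\}$. A complete labelling $L$ induces the entry in which $\lambda=L|_{B_t}$ and $\mu(a)$ is the maximum of $L(b)$ over the attacks $(b,a)$ assigned to $t$ or its descendants.

Apply Lemma 2 to $S_t$. Since $B_t\setminus S_t\subseteq U$, the restriction $L|_{S_t}$ determines $\lambda$, and it determines $\mu$ outside $S_t$. We try all labellings of $S_t$ and all values of $\mu$ on $B_t\cap S_t$. This lists at most $9^w$ *candidates*, which include all induced entries.

A *run* on a subtree selects a candidate $(\lambda,\mu)$ at each of its nodes $t$, subject to three conditions:

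- $\lambda$ agrees with the children's labellings on shared arguments.
- For $a\in B_t$, the value $\mu(a)$ is the maximum of the values $\mu(a)$ at the children containing $a$ and the values $\lambda(b)$ for attacks $(b,a)$ assigned to $t$.
- If $t$ is the top node of the whole tree whose bag contains $a$, then $\lambda(a)=1-\mu(a)$.

The nodes containing a given argument are connected. Hence runs on the whole tree correspond bijectively to complete labellings. A bottom-up pass decides whether a run exists. We may also prescribe the label of the query argument or forbid the label $\frac12$. Since $Cred_{prf}=Cred_{com}$, the first claim follows.

For the second claim, let $\kappa(\rho)$ be the extension (for $prf$) or the range (for $sem$) of the partial labelling defined by a run $\rho$. The *type* of a run $\rho$ on the subtree at $t$ records three things:

- its entry at $t$;
- its label for the query argument, if it has one;
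- all pairs $(e,\beta)$ such that some run $\rho'$ on this subtree has entry $e$ at $t$ and $\kappa(\rho')\supseteq\kappa(\rho)$, with the bit $\beta$ telling whether the inclusion is strict.

There are $2^{2^{O(w)}}$ types. An inclusion holds iff it holds on $B_t$ and on the subtrees of the children. It is then strict iff it is strict on one of these. So the type of a run can be computed from its entry at $t$ and the types of its restrictions to the children. We compute all realisable types bottom-up. At the root, a type belongs to a maximal labelling iff it contains no strict pair. □

We now turn to finding a decomposition. At first we fix a set $T\subseteq A$ whose members stand in for the even cycles. A nonempty set $X$ is *$T$-rooted* if $F[X]$ is connected and each of its arguments is reachable in $F[X]$ from $T\cap X$. A *$T$-guard* of $B$ is a set that meets every $T$-rooted set meeting $B$.

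If two $T$-rooted sets intersect or are joined by an attack, their union is $T$-rooted. The same holds for rooted sets. Hence the maximal $T$-rooted subsets of $A\setminus S$ are pairwise disjoint and nonadjacent. We call them the *regions* of $S$.

For disjoint sets $P,Q$ of equal size, a *linkage* from $P$ to $Q$ consists of a bijection $\pi:P\to Q$ and $T$-rooted sets $X_p\supseteq\{p,\pi(p)\}$, $p\in P$, with congestion 2. A set $W$ is *$T$-linked* if any two disjoint subsets of $W$ of equal size have a linkage.

**Lemma 3.** *Given $F$, $T$ and $K\ge1$, one can find in time $3^K|A|^{O(1)}$ either a $T$-linked set of size $K$, or a tree decomposition with at most $|A|+1$ nodes and a $T$-guard of size at most $2K$ for each bag.*

*Proof.* Define a digraph $D$ with vertices $v^-,v^+$ for $v\in A$. Its arcs are

- $u^+\to v^+$ and $v^-\to u^-$ for $(u,v)\in R$;
- $v^+\to v^-$ for $v\in A$;
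- $v^-\to v^+$ for $v\in T$.

The arguments visited by a path from $p^-$ to $q^+$ form a $T$-rooted set. Indeed, every maximal stretch of plus-vertices is a path of $F$ starting in $T$. So is every maximal stretch of minus-vertices, read backwards.

Conversely, the copies of a $T$-rooted set induce a strongly connected subgraph of $D$. A path from $T$ to $v$ gives a path from $v^-$ to $v^+$, so the two copies of $v$ lie in one strong component. An attack gives arcs in both directions between the copies of its ends.

Let $|W|=K$. For all disjoint $P,Q\subseteq W$ of equal size, we look for $|P|$ disjoint paths from $P^-$ to $Q^+$ in $D$. If these always exist, $W$ is $T$-linked. Otherwise Menger's theorem gives a separator of size less than $|P|$ for some $P,Q$. Let $S'$ be its projection to $A$. No region of $S'$ meets both $P$ and $Q$. Hence $|S'|<K$, and
$$|S'|+|W\cap\hat C|<K\quad\text{for every region }\hat C\text{ of }S'. \tag{2}$$
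If $|W|<K$, then (2) holds with $S'=\emptyset$.

We build the tree top-down, as is usual for treewidth and directed treewidth [18]. Each non-root node is a pair $(C,S)$, where $C$ is a region of $S$ and $|S|<K$. The children of the root are the pairs $(C,\emptyset)$ for the regions $C$ of $\emptyset$. The bag of the root consists of all arguments outside these regions, and its guard is empty. For the root we put $C=A$.

At a non-root node $(C,S)$, choose $v\in C$ and put $W=S\cup\{v\}$. Either we stop with a $T$-linked set of size $K$, or we obtain $S'$ satisfying (2). For each region $C'\subseteq C$ of $W\cup S'$, let $\hat C$ be the region of $S'$ containing $C'$. Create the child $(C',S'')$, where $S''=S'\cup(W\cap\hat C)$.

This is a valid node. By (2), $|S''|<K$. The region of $S''$ containing $C'$ avoids $S'$, so it lies in $\hat C$. It therefore avoids $W$ and equals $C'$.

The bag of $(C,S)$ is $C\cup N(C)$ minus the sets $C'$ of its children. Its guard is $W\cup S'$. Every region of $W\cup S'$ lies in a region of $S$, so it is either a child or disjoint from $C\cup N(C)$. Thus no such region meets the bag, as required.

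It remains to check that this is a tree decomposition. Call the lowest node with $u\in C$ the *home* of $u$. Its bag contains $u$. Any other node whose bag contains $u$ has $u\in N(C)$. Since siblings are disjoint and nonadjacent, $u$ then also lies in the parent's bag. So the nodes containing $u$ are connected to its home.

For an attack, consider the lowest node whose set $C$ contains both ends. If neither end lies in a child, its bag contains both. Otherwise exactly one end lies in a child, and the bag at the home of that end contains both. Finally, each non-root node is the home of its chosen argument $v$. This bounds the number of nodes. □

The next proof uses the distinction between dense and sparse intersection graphs of linkages. This idea is due to Reed and Wood [22] and was used for digraphs in [21].

**Lemma 4.** *For $k\ge2$ put $\delta=\delta(k)$, $s=\delta k^4$, $M=5\delta s^2k$ and $K(k)=(s+1)M=O(k^{18})$. If there is a $T$-linked set of size $K(k)$, then there are $k$ pairwise intersecting $T$-rooted sets with congestion 4. Given the $T$-linked set, they can be found in fixed-parameter time with parameter $k$.*

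*Proof.* The sets of any two linkages together have congestion 4. Suppose that their intersection graph has a $K_k$ minor. Taking the union of the sets in each branch set then proves the lemma. So we assume that this never happens for the linkages constructed below, and apply Fact 2 to their intersection graphs.

Split the $T$-linked set into $W_0,\dots,W_s$, each of size $M$. Take a linkage from $W_0$ to each $W_i$ with $i\ge1$. For $p\in W_0$, let $Y_p$ be the union of the $s$ sets indexed by $p$. It is $T$-rooted and contains an element of each $W_i$.

Each pair of these linkages, equal or not, accounts for at most $2\delta M$ intersecting pairs of sets. So the intersection graph of the $M$ sets $Y_p$ has average degree at most $4\delta s^2$. By Turán's theorem, at least $M/(4\delta s^2+1)\ge k$ of them are pairwise disjoint. Rename $k$ of these as $Y_1,\dots,Y_k$. In each $Y_i$ choose a set $P_i$ of $s$ elements of the $T$-linked set.

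For $i<j$ take a linkage from $P_i$ to $P_j$. Choose one of its $s$ sets uniformly and independently, and call it $Q_{ij}$. Two chosen sets intersect with probability at most $2\delta s/s^2=2/k^4$, and there are at most $k^4/8$ pairs of them. So some choice is pairwise disjoint. The sets
$$Y_i\cup\bigcup_{j>i}Q_{ij}\qquad(1\le i\le k)$$
are then $T$-rooted, intersect pairwise, and have congestion 2.

For the algorithm, the linkages are found as disjoint paths in the digraph $D$ of Lemma 3, where they exist for every set returned by that lemma. This is the only case we use, and the last claim of the lemma is restricted to it. All intersection graphs have size bounded in terms of $k$, so the minors and selections can be found by exhaustive search. □

It remains to choose $T$. We do this by local search on a packing of even cycles.

**Theorem 1.** *Let $\omega(k)=2K(k)+f(8K(k)+1)$. Given $F$ and $k\ge2$, a fixed-parameter algorithm with parameter $k$ returns a web of order $k$ or a guarded decomposition of width $\omega(k)$. In particular, a class has unbounded choice-width iff its members contain webs of unbounded order.*

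*Proof.* Put $K=K(k)$. We maintain a list $\mathcal P$ of even cycles with congestion 4, which is initially empty. In each round, choose a representative on each cycle of $\mathcal P$, let $T$ be the set of representatives, and apply Lemma 3.

Suppose that it returns a $T$-linked set. Take the $k$ sets given by Lemma 4. For each $v\in T$, fix one member of $\mathcal P$ represented by $v$ and add it to all the sets that contained $v$. The sets become rooted. An argument lies on at most four members of $\mathcal P$, and each of these was added to at most four sets. So the congestion is at most $4+16$, and we have a web.

Suppose instead that it returns a tree decomposition. Consider a bag $B$ with $T$-guard $S$. Let $U$ be the set of arguments of $F-S$ that are not reachable from $T$ in $F-S$. Then $B\subseteq S\cup U$, and all attackers of $U$ lie in $S\cup U$. A member of $\mathcal P$ that avoids $S$ is reachable from its representative, so it also avoids $U$. Hence at most $4|S|\le8K$ members of $\mathcal P$ meet $U$. Apply Fact 1 to $F[U]$ with $j=8K+1$.

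- If it returns $8K+1$ even cycles, substitute them for the members of $\mathcal P$ that meet $U$. The list grows and still has congestion 4. Start a new round.
- If it returns a set $S_1$ meeting all even cycles of $F[U]$, then $S\cup S_1$ is a guard of $B$. Indeed, any cycle that reaches $B$ in $F-S$ lies inside $U$.

If the second case occurs for all bags, we have a guarded decomposition of width $\omega(k)$. Since $|\mathcal P|\le4|A|$, there are only linearly many rounds. The last statement of the theorem follows with Lemma 1(4). □

**Theorem 2.** *For $\sigma\in\{com,stb,prf,sem\}$, the problems $Cred_\sigma$ and $Skept_\sigma$ are fixed-parameter tractable with respect to choice-width. The input consists only of the AF and the query argument.*

*Proof.* Run Theorem 1 for $k=2,3,\dots$ until it returns a decomposition. By Lemma 1(4), this happens for some $k\le20\,\mathrm{chw}(F)+2$. Then apply Proposition 1. □

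For the lower bounds we use QBFs $\Phi=\forall Y\exists Z\,\varphi$ with $\varphi$ in 3-CNF, whose validity problem is $\Pi_2^P$-complete. We assume that every variable occurs in a clause. The first construction spreads each variable over a rooted set. That set may need many independent even cycles, so we add checks that force them to agree. We say that an argument *sits at* $v$ if the refinement map sends it to $v$.

**Reduction 1.** *Let $X_1,\dots,X_k$ be a web in $F$. Let $\psi$ be a CNF with $m$ clauses of at most four literals each, and put $\ell=\lceil m/k\rceil$. Assign the clauses to the sets $X_i$, at most $\ell$ to each. For each clause $c$ choose an argument $s_c$ in its set.*

*For a variable $x$, let $V_x$ be the union of the sets assigned a clause in which $x$ occurs. This set is rooted. Choose a maximal family of disjoint even cycles in $F[V_x]$, and a root on each of them. By maximality, every argument of $V_x$ is reachable in $F[V_x]$ from a root. So $F[V_x]$ has a spanning forest of out-trees with exactly these roots. Fix one.*

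*The AF $G_\psi$ has the following parts for each variable $x$.*

- *For each chosen cycle there is a private copy, called a* switch. *The copy of $v$ sits at $v$. The copy of the root $r$ is named $x_r$.*
- *For each non-root $v\in V_x$ with parent $u$, a new argument $x_v$ sits at $v$ and is attacked by $\bar x_u$.*
- *For each $v\in V_x$, an argument $\bar x_v$ sits at $v$ and is attacked by $x_v$.*
- *For each $v\in V_x$, three more arguments sit at $v$. Let $I$ consist of $v$ and its attackers in $V_x$. The argument $p_{x,v}$ is attacked by all $x_u$ with $u\in I$. The argument $\bar p_{x,v}$ is attacked by all $\bar x_u$ with $u\in I$. The third is a* check, *attacked by $p_{x,v}$ and $\bar p_{x,v}$.*

*Finally, for each clause $c$ a check sits at $s_c$. It is attacked by $x_{s_c}$ for each literal $x$ of $c$, and by $\bar x_{s_c}$ for each literal $\neg x$ of $c$.*

A labelling *passes* a check if some attacker of that check in $G_\psi$ has label 1. A *setting* chooses one of the two alternating $0/1$-labellings on each switch.

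**Lemma 5.** *The AF $G_\psi$ has the following properties.*

1. *Its only cycles are the switches, and it is a $500\ell$-refinement of $F$.*
2. *Every setting extends uniquely to a labelling of the non-check arguments that is legal on them. This labelling uses only 0 and 1.*
3. *For a truth assignment $\alpha$, consider the setting that gives $x_r$ the label $\alpha(x)$ at all roots. It gives every $x_v$ the label $\alpha(x)$. It passes all checks except those of the clauses violated by $\alpha$.*
4. *Let $L$ be legal at all $\bar x_v$, $p_{x,v}$ and $\bar p_{x,v}$, and let it pass all checks. Then for each $x$ all arguments $x_v$ have the same label, which is 0 or 1. These labels form a model of $\psi$.*

*Proof.* No attack enters a switch from outside. The other attacks follow the forests or lead towards the checks, which attack nothing. So the switches are the only cycles, and each is mapped onto an even cycle of $F$.

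An argument of $F$ lies in at most $80\ell$ sets $V_x$, and each of these puts at most six arguments there. It equals $s_c$ for at most $20\ell$ clauses. This proves 1. Items 2 and 3 follow by propagating labels from the switches.

For 4, consider the check for $x$ at $v$. If $L(p_{x,v})=1$, all $x_u$ with $u\in I$ have label 0. If $L(\bar p_{x,v})=1$, they all have label 1. Since $V_x$ is connected, all $x_v$ share one label in $\{0,1\}$. The clause checks show that these labels satisfy $\psi$. □

The next two constructions adapt ideas from [8, 9, 14]. Each needs only one argument outside the refinement. For every $y\in Y$, fix one switch of $y$, call it the *main switch*, and denote its root by $r(y)$.

**Reduction 2.** *For $\Phi=\forall Y\exists Z\,\varphi$, obtain $F^1_\Phi$ from $G_\varphi$ as follows. Add an argument $q$ attacked by all checks. For each argument $v$ of $F$, add a* blocker *that sits at $v$ and is attacked by $q$. The blocker attacks all checks at $v$ and all arguments at $v$ that belong to switches other than the main switches.*

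**Proposition 2.** *$F^1_\Phi-\{q\}$ is a $700\ell$-refinement of $F$. The formula $\Phi$ is valid iff $q$ is skeptically accepted in $F^1_\Phi$ under $prf$. The formula $\varphi$ is satisfiable iff $q$ is credulously accepted under $prf$, and likewise under $stb$.*

*Proof.* Without $q$, the blockers are unattacked, and there is one per gadget. This gives the first claim.

Let $L$ be complete. If a check had label 1, its blocker would have label 0. Then $q$ would have label 1, although that check attacks it. So no check has label 1, and $L(q)\ne0$.

If $L(q)=1$, all blockers and checks have label 0. So $L$ passes all checks and yields a model of $\varphi$ by Lemma 5(4). Conversely, a model $\alpha$ gives a stable labelling $L_\alpha$: use Lemma 5(3), label $q$ with 1, and label all blockers and checks with 0. This proves the claim on credulous acceptance.

Suppose that $\Phi$ is valid and $L(q)=\frac12$. All blockers have label $\frac12$. So no argument on a non-main switch has label 1, and therefore none has label 0. Each main switch is labelled either alternately or constantly $\frac12$. Choose a model $\alpha$ that agrees with all the alternately labelled main switches.

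Then $L\sqsubseteq L_\alpha$ holds on the switches, the blockers and $q$. The other arguments induce an acyclic AF, so by monotonicity $L\sqsubseteq L_\alpha$ holds everywhere. Since $L_\alpha(q)=1$, the labelling $L$ is not preferred. Hence $q$ is skeptically accepted.

Suppose that $\Phi$ is not valid. Take an assignment to $Y$ that extends to no model, and label the main switches accordingly. The arguments with label 1 are conflict-free and attack all their attackers. So they lie in a preferred extension [5]. If this extension contained $q$, it would yield a model extending the assignment. Hence $q$ is not skeptically accepted. □

**Reduction 3.** *For $\Phi=\forall Y\exists Z\,\varphi$, take a new variable $e$ and put*
$$\psi=\neg e\ \wedge\bigwedge_{c\in\varphi}(c\vee e).$$
*Let $s=s_c$ for the clause $c=\neg e$. Obtain $F^2_\Phi$ from $G_\psi$ as follows. For each $y\in Y$, add arguments $y'$ and $\bar y'$ sitting at $r(y)$, attacked by $y_{r(y)}$ and $\bar y_{r(y)}$ respectively. Add an argument $o$ that attacks itself, all checks and all primed arguments.*

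**Proposition 3.** *$F^2_\Phi-\{o\}$ is a $700\ell$-refinement of $F$, and the following are equivalent:*

1. *$\Phi$ is valid.*
2. *$\bar e_s$ is skeptically accepted in $F^2_\Phi$ under $sem$.*
3. *$e_s$ is not credulously accepted in $F^2_\Phi$ under $sem$.*

*Proof.* The primed arguments attack nothing, and at most $160\ell$ of them lie in one gadget. This gives the first claim.

The label of $o$ is always $\frac12$. A complete labelling is determined by a free choice on each switch: one of the two alternating labellings, or constantly $\frac12$. By monotonicity, replacing the last option by an alternating one strictly enlarges the range. So the semi-stable labellings come from exactly those settings whose range is maximal among settings.

The range of a setting omits precisely $o$, the checks that are not passed, and one of $y',\bar y'$ for each $y\in Y$. Which one is omitted is determined by the main switch of $y$. Hence the range of one setting contains that of another iff the two agree on the main switches and the first passes every check that the second passes.

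Let $\Phi$ be valid. Every assignment to $Y$ extends to a model of $\psi$. By Lemma 5(3), every choice for the main switches extends to a setting that passes all checks. So every semi-stable labelling passes all checks, including that of $\neg e$. It labels $\bar e_s$ with 1 and $e_s$ with 0. Thus 2 and 3 hold.

Let $\Phi$ be invalid. Take an assignment to $Y$ that extends to no model of $\varphi$, and extend it arbitrarily with $e$ true. Its setting passes all checks except that of $\neg e$. A setting with larger range would have the same main switches and pass all checks, contrary to Lemma 5(4). So we have a semi-stable labelling that labels $e_s$ with 1 and $\bar e_s$ with 0. Thus 2 and 3 both fail. □

**Theorem 3.** *Suppose that, given $k$, one can compute in time polynomial in $k$ a member of $\mathcal G$ together with a web of order $k$ in it. Then on AFs of distance at most 1 to $\mathcal G[700]$:*

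- *$Skept_{prf}$ and $Skept_{sem}$ are $\Pi_2^P$-complete;*
- *$Cred_{sem}$ is $\Sigma_2^P$-complete;*
- *$Cred_{prf}$ and $Cred_{stb}$ are NP-complete.*

*Proof.* Apply Propositions 2 and 3 with $k=m$, so that $\ell=1$. □

In an arbitrary class, large webs may occur only in very large members. A collapse removes this padding.

**Theorem 4.** *Let $\mathcal G$ be any class of AFs.*

1. *Suppose that $\mathcal G$ has bounded choice-width. Then for $\sigma\in\{com,stb,prf,sem\}$, the problems $Cred_\sigma$ and $Skept_\sigma$ on AFs of distance at most $d$ to $\mathcal G\langle b\rangle$ are fixed-parameter tractable with respect to $b+d$.*
2. *Otherwise, all the completeness results of Theorem 3 hold on AFs of distance at most 1 to $\mathcal G\langle700\rangle$.*

*Proof.* If $w$ bounds the choice-width on $\mathcal G$, then by Lemma 1 the AFs in 1 have choice-width at most $2b^2w+d$. So Theorem 2 applies.

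For 2, let $H_k$ consist of $k$ mutual attacks between $x_i$ and $\bar x_i$, together with an argument $s_{ij}$ attacked by $x_i$ and $x_j$ for each unordered pair $\{i,j\}$. The sets $\{x_i,\bar x_i\}\cup\{s_{ij}\mid j\ne i\}$ form a web of order $k$. So Theorem 3 applies to the class $\mathcal H=\{H_k\mid k\ge2\}$. It remains to show that $\mathcal H[700]\subseteq\mathcal G\langle700\rangle$.

By Theorem 1, some $F\in\mathcal G$ has a web $X_1,\dots,X_k$. Take disjoint copies of the AFs $F[X_i]$. For each pair $\{i,j\}$, choose $v\in X_i\cap X_j$ and add an argument $s_{ij}$ that sits at $v$ and is attacked by the $i$th and $j$th copies of $v$. This is a refinement of $F$ with gadgets of size at most $20+\binom{20}{2}=210$. Collapsing the $k$ copies gives $H_k$. □

The distance in part 2 cannot be lowered to 0 in general, unless P = NP. In a member of $\mathcal H\langle b\rangle$, each argument is reachable from at most $10b^2$ arguments. Acceptance under preferred semantics depends only on the AF induced by these [2]. So $Skept_{prf}$ is in P on $\mathcal H\langle b\rangle$ for every fixed $b$.

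Call a parameter $p$ *robust* if, for all $b$ and $c$, it is bounded on the $b$-refinements and on the collapses of the AFs with $p\le c$. The substitutions in the proof of Lemma 1(3) show that choice-width, treewidth, $\mathrm{dist}_{ACY}$ and $\mathrm{dist}_{NOEVEN}$ are robust. So is the size of the largest strongly connected component.

**Theorem 5.** *Let $p$ be a robust parameter. Either choice-width is bounded by a function of $p$, or there is a constant $c$ such that the completeness results of Theorem 3 hold at distance at most 1 to $\{F\mid p(F)\le c\}$.*

*Proof.* If the first alternative fails, some class $\mathcal G=\{F\mid p(F)\le c_0\}$ has unbounded choice-width. By robustness, $p$ is bounded on $\mathcal G\langle700\rangle$. Apply Theorem 4(2). □

Our last result dispenses with collapses. In it, an instance includes a member of $\mathcal G$, the deleted arguments and the refinement map, and $n$ is its total size. The implicit constants may depend on $\mathcal G$.

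**Theorem 6.** *Assume ETH. For every class $\mathcal G$ of AFs the following are equivalent:*

1. *$\mathcal G$ has bounded choice-width.*
2. *$Cred_{prf}$ at distance at most $d$ to $\mathcal G[b]$ can be solved in time $2^{O(b+d)}n^{O(1)}$.*
3. *$Cred_{prf}$ at distance at most 1 to $\mathcal G[b]$ can be solved in time $2^{O(b)}n^{O(1)}$.*

*Proof.* (1) ⇒ (2): By Theorem 1 we can compute in polynomial time a guarded decomposition of constant width for the given member of $\mathcal G$. The proof of Lemma 1 turns it into one of width $O(b+d)$ for the instance. Apply Proposition 1.

(2) ⇒ (3) is immediate.

(3) ⇒ (1): By ETH and the sparsification lemma [17], there is $\gamma>0$ such that 3-SAT with $m$ clauses cannot be solved in time $2^{\gamma m}m^{O(1)}$. Suppose that the algorithm in 3 runs in time $2^{cb}n^{O(1)}$ and that $\mathcal G$ has unbounded choice-width. By Theorem 1, we can fix one $F\in\mathcal G$ with a web of order $k>700c/\gamma$.

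Reduction 2 with $Y=\emptyset$ turns a 3-CNF with $m$ clauses into an instance of polynomial size with $b=700\lceil m/k\rceil$. By Proposition 2, the algorithm then decides satisfiability in time $2^{700cm/k}m^{O(1)}$. This contradicts the choice of $\gamma$. □

## References

[1] I. Adler. Tree-width and functional dependencies in databases. *PODS*, 2008.

[2] P. Baroni and M. Giacomin. On principle-based evaluation of extension-based argumentation semantics. *Artif. Intell.* 171, 2007.

[3] M. Caminada and D. Gabbay. A logical account of formal argumentation. *Studia Logica* 93, 2009.

[4] A. Darwiche. An advance on variable elimination with applications to tensor-based computation. *ECAI*, 2020. arXiv:2002.09320.

[5] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.

[6] P. E. Dunne. Computational properties of argument systems satisfying graph-theoretic constraints. *Artif. Intell.* 171, 2007.

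[7] P. E. Dunne and T. J. M. Bench-Capon. Complexity and combinatorial properties of argument systems. Technical report, University of Liverpool, 2001.

[8] P. E. Dunne and T. J. M. Bench-Capon. Coherence in finite argument systems. *Artif. Intell.* 141, 2002.

[9] W. Dvořák. Technical note: Exploring $\Sigma_2^P$/$\Pi_2^P$-hardness for argumentation problems with fixed distance to tractable classes. arXiv:1201.0478, 2012.

[10] W. Dvořák, M. Hecher, M. König, A. Schidler, S. Szeider and S. Woltran. Tractable abstract argumentation via backdoor-treewidth. *AAAI*, 2022.

[11] W. Dvořák, S. Ordyniak and S. Szeider. Augmenting tractable fragments of abstract argumentation. *Artif. Intell.* 186, 2012. Earlier version by Ordyniak and Szeider: arXiv:1104.2842.

[12] W. Dvořák, R. Pichler and S. Woltran. Towards fixed-parameter tractable algorithms for abstract argumentation. *Artif. Intell.* 186, 2012.

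[13] W. Dvořák, S. Szeider and S. Woltran. Reasoning in argumentation frameworks of bounded clique-width. *COMMA*, 2010.

[14] W. Dvořák and S. Woltran. Complexity of semi-stable and stage semantics in argumentation frameworks. *Inf. Process. Lett.* 110, 2010.

[15] R. Ganian, P. Hliněný, J. Kneis, D. Meister, J. Obdržálek, P. Rossmanith and S. Sikdar. Are there any good digraph width measures? *J. Combin. Theory Ser. B* 116, 2016.

[16] M. Gorsky, K. Kawarabayashi, S. Kreutzer and S. Wiederrecht. Packing even directed circuits quarter-integrally. *STOC*, 2024. arXiv:2311.16816.

[17] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[18] T. Johnson, N. Robertson, P. D. Seymour and R. Thomas. Directed tree-width. *J. Combin. Theory Ser. B* 82, 2001.

[19] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica* 4, 1984.

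[20] D. Marx. Can you beat treewidth? *Theory Comput.* 6, 2010.

[21] T. Masařík, M. Pilipczuk, P. Rzążewski and M. Sorge. Constant congestion brambles in directed graphs. arXiv:2103.08445, 2021.

[22] B. A. Reed and D. R. Wood. Polynomial treewidth forces a large grid-like-minor. *European J. Combin.* 33, 2012.

[23] A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.
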